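# DENUMERABLE SEMI-MARKOV DECISION PROCESSES WITHOUT UNIFORM RECURRENCE: SOLVABILITY OF THE OPTIMALITY EQUATION

Claude

*Autonomous unpublished manuscript*

We study the average return optimality equation for semi-Markov decision models with countably many states, arbitrary action sets, and rewards that may be unbounded in both directions. We assume that after any first action *some* policy reaches a fixed finite set with finite expected time and absolute reward. Under this assumption alone we give a necessary and sufficient condition for the existence of a solution obeying a natural lower bound. If the states of the finite set communicate, and the best cycle gain and the first passage values are finite, a one-sided bound on excursions yields an explicit solution. This extends both the existence theorem of Federgruen, Schweitzer and Tijms and that of Cavazos-Cadena for costs tending to infinity. If all states communicate and the best cycle gain is finite, the excursion bound holds for an open dense set of bounded perturbations of the reward rate.

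## 1. Introduction

We ask when there are a constant $g$ and a real vector $v$ with

$$v_i=\sup_{a\in A(i)}\Big\{r(i,a)-g\tau(i,a)+\sum_{j\in I}p_{ij}(a)v_j\Big\},\qquad i\in I. \tag{1}$$

This is the optimality equation of an undiscounted semi-Markov decision model with countable state space $I$. An action $a$ from the nonempty set $A(i)$ earns an expected reward $r(i,a)\in\mathbb R$, takes an expected time $\tau(i,a)\in(0,\infty)$, and leads to state $j$ with probability $p_{ij}(a)$. A solution must satisfy $\sum_jp_{ij}(a)v_j^+<\infty$, so that every sum in (1) is defined.

For $L\subseteq I$ let $N(L)$ be the first epoch $n\ge1$ at which the state $X_n$ is in $L$, and write $a_n$ for the action at epoch $n$. Federgruen, Schweitzer and Tijms [11, Theorem 2] solve (1) under four hypotheses.

(F1) The sets $A(i)$ are compact metric, $r$ is upper semicontinuous and $\tau,p_{ij}$ are continuous in the action, and $\tau\ge\epsilon>0$.

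(F2) For some finite set $K$ and all $i\in I$, the suprema over stationary policies

$$u_i^*=\sup_fE_{i,f}\sum_{k<N(K)}\tau(X_k,a_k),\qquad y_i^*=\sup_fE_{i,f}\sum_{k<N(K)}|r(X_k,a_k)| \tag{2}$$

are finite. Moreover, the states of $K^*$ reach each other, where $K^*$ consists of the states of $K$ that are positive recurrent under some stationary policy.

(F3) The rewards are bounded above.

(F4) The one-step expectation of a certain bounding function is continuous in the action.

Later work has taken two main directions. Deppe [8], Dekker and Hordijk [7] and Schäl [18] allow a state-dependent gain. They retain compactness, continuity, and conditions on all stationary policies. The other direction admits unstable policies, but uses costs bounded below together with finite action sets or continuity assumptions; see Cavazos-Cadena [4], Sennott [19] and, for general state spaces, [2], [12]. In that setting the equation can fail even when the corresponding inequality holds [5].

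Without continuity assumptions, Lippman [16] obtains $\epsilon$-optimal policies for bounded data and return times, and Yu [23] obtains an optimality inequality. For finite $I$, the theorem of Gaubert and Gunawardena [13] covers communicating models. Akian, Gaubert and Walsh [1] describe the solutions for *deterministic* transitions on an infinite state space. We know of no corresponding existence criterion for general random transitions.

Our basic hypothesis replaces the suprema in (2) by infima: after any first action, one policy must reach a finite set $K$ with finite expected time and absolute reward. Other policies may be transient. Under this hypothesis we prove the following.

(i) For each $g$, Theorem 1 gives a necessary and sufficient condition for (1) to have a *regular* solution, meaning one with the lower bound (6) below. No communication is assumed. The condition asks for policies whose reward, along suitable stopping times, stays within fixed bounds of the best reward compatible with the same distribution of the state.

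(ii) Suppose that the states of $K$ communicate and that the best reward rate $g^*$ of a cycle is finite. Suppose also that, when time is charged at some rate $g_0<g^*$, the net rewards of excursions from a finite set of states reachable from $K$ are bounded above. Theorem 2 shows that a vector of first passage values then solves (1), provided it is finite. Finiteness is automatic on the states reachable from $K$.

(iii) If all states communicate and $g^*<\infty$, the excursion bound holds for an open dense set of bounded perturbations of the reward rate (Theorem 3).

Two corollaries connect (ii) with earlier work. Corollary 1 contains the existence result of [4]. Corollary 2 shows that (F3) and (F4) can be deleted from the theorem of [11]. When all states of $K$ reach each other, (F1) can also be reduced to $\tau\ge\epsilon$. We treat only the equation with constant gain, and make no claim about optimal stationary policies, which need further hypotheses already in [11].

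**EXAMPLE 1.** A population of size $i$ is reduced to a chosen size $l\le i$. The surplus is sold at unit price, with a fixed charge $\kappa\ge0$ per sale. Each remaining individual dies at rate $\beta>0$, and at rate $\lambda$ produces a brood of finite mean size $m$, where $\lambda m>\beta$. Single immigrants arrive at rate $\gamma>0$. A decision follows every event. Upkeep costs $h(l)$ per unit time, where $h(l)-(\lambda m-\beta)l\to\infty$.

The rewards are unbounded above, and also below if $h$ grows superlinearly. The holding times are not bounded away from zero, and the policy that never sells is transient. Thus (F1), (F2) and (F3) all fail, and the costs are not bounded below. Appendix 1 shows that Theorem 2 applies.

**EXAMPLE 2.** Let $I$ be a countable rooted tree of unbounded height. In unit time one may move to a child for nothing or jump to the root at cost 1. Appendix 2 shows that (1) is solvable exactly when the tree has an infinite branch. A search over infinite paths, as in Theorem 1, is therefore part of the problem itself.

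The proofs use no fixed point theorem. Several ingredients are borrowed.

- First passage solutions go back to [9], [14]; see also [2, §2.3].
- Our rays and critical states are stochastic versions of the almost-geodesics and recurrent nodes of [1].
- Theorem 1 combines a support price argument, in the spirit of Weitzman [22], with negative dynamic programming [20].
- Averaging potentials to obtain a strict inequality is a device of weak KAM theory [10].
- The excursion bound is an analogue of strong positive recurrence for countable Markov shifts. Genericity results for such shifts appear in [6], [21].

Related work includes [15], on recurrence of optimally controlled chains on graphs, and [3], where stability and cost growth conditions are combined for diffusions.

Section 2 rewrites (1) in terms of stopped policies. Section 3 contains the theorems.

## 2. Preliminaries and notation

A *policy* chooses each action as a function of the states observed so far. Since $I$ is countable, no measurability question arises. A *plan from $i$* is a triple $P=(i,\pi,\sigma)$, with $\pi$ a policy and $\sigma$ an almost surely finite stopping time, such that the law $\nu_P$ of $X_\sigma$ has finite support and

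$$\|P\|=E_{i,\pi}\sum_{k<\sigma}(\tau+|r|)(X_k,a_k)<\infty .$$

The plan *ends in* $L$ if $\nu_P(L)=1$. It is *trivial* if $\sigma=0$; otherwise $\sigma\ge1$. Put

$$R(P)=E_{i,\pi}\sum_{k<\sigma}r(X_k,a_k),\quad T(P)=E_{i,\pi}\sum_{k<\sigma}\tau(X_k,a_k),\quad C_g(P)=R(P)-gT(P). \tag{3}$$

Then $|C_g(P)|\le(1+|g|)\|P\|$. We write $\nu v$ for $\sum_j\nu(j)v_j$.

Two operations are used throughout.

*Concatenation.* If $P$ is followed, on ending at $j$, by a plan $Q_j$ from $j$, the result is a plan. Its value of $C_g$ is $C_g(P)+\sum_j\nu_P(j)C_g(Q_j)$.

*Splitting.* If $\rho\le\sigma$ is a stopping time, then after any history up to $\rho$ of positive probability, the rest of $P$ is a plan.

**ASSUMPTION 1.** *There is a finite set $K$ such that, for every $i\in I$ and $a\in A(i)$, some plan from $i$ begins with the action $a$ and ends in $K$.*

Let $w_i$ be the infimum of $\|P\|$ over the plans from $i$ that end in $K$. Fix such a plan $H_i$ with $\|H_i\|\le w_i+1$. Splitting the plans of Assumption 1 at epoch 1 gives

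$$\sum_jp_{ij}(a)w_j<\infty,\qquad i\in I,\ a\in A(i). \tag{4}$$

For finite $L$ define the first passage value

$$V^g(i,L)=\sup\{C_g(P):P\text{ is a plan from }i\text{ ending in }L\}. \tag{5}$$

The plans here may visit $L$ before they stop. Note that $V^g(i,K)\ge-(1+|g|)w_i$. A solution $(g,v)$ of (1) is *regular* if

$$\inf_{i\in I}\big[v_i-\min\{0,V^g(i,K)\}\big]>-\infty. \tag{6}$$

Every solution that is bounded below is regular. Some such restriction is needed if $g$ is to carry information: for an uncontrolled irreducible birth and death chain on $\{0,1,\dots\}$, (1) can be solved recursively for every $g$.

Given $g$ and a real vector $v$, define the *deficit* of a plan $P$ from $i$ by

$$D_v(P)=v_i-C_g(P)-\nu_Pv.$$

Call $v$ *$g$-excessive* if all deficits are nonnegative. If $v$ satisfies (6), then $\sum_jp_{ij}(a)v_j^-<\infty$ by (4), and we may define

$$d(i,a)=v_i-r(i,a)+g\tau(i,a)-\sum_jp_{ij}(a)v_j\in[-\infty,\infty).$$

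Equation (1) says that $\inf_ad(i,a)=0$ for all $i$.

**LEMMA 1.** *Let Assumption 1 hold.*

(a) *A real vector $v$ is $g$-excessive if and only if it satisfies (6) and $d\ge0$.*

(b) *A pair $(g,v)$, with $v$ real, is a regular solution of (1) if and only if*

$$v_i=\sup\{C_g(P)+\nu_Pv:P\text{ is a nontrivial plan from }i\},\qquad i\in I. \tag{7}$$

*In particular, regularity does not depend on the choice of $K$.*

**PROOF.** (a) Let $v$ be $g$-excessive. Then $v_i\ge V^g(i,K)+\min_Kv$, which gives (6). Fix $i$, $a$ and a finite set $F$. Let $P_F$ take the action $a$ at $i$, stop if $X_1\in F$, and otherwise follow $H_{X_1}$. By (4) this is a plan, and

$$D_v(P_F)=v_i-r(i,a)+g\tau(i,a)-\sum_{j\in F}p_{ij}(a)v_j-\sum_{j\notin F}p_{ij}(a)\big[C_g(H_j)+\nu_{H_j}v\big].$$

As $F\uparrow I$, the last sum tends to zero by (4). Hence $D_v(P_F)\to d(i,a)$, and $d(i,a)\ge0$.

Conversely, assume (6) and $d\ge0$. Let $P=(i,\pi,\sigma)$ be nontrivial, and put

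$$Z=(1+|g|)\sum_{k<\sigma}(\tau+|r|)(X_k,a_k),\qquad Z_n=E[Z\mid X_0,\dots,X_n].$$

On $\{\sigma>n\}$, the rest of $P$ followed by the plans $H_j$ ends in $K$. On this event, therefore,

$$V^g(X_n,K)\ge-Z_n-\max_{j:\,\nu_P(j)>0}|C_g(H_j)|.$$

Also, $v(X_\sigma)$ is bounded. By (6) there is a constant $c$ with $v(X_{n\wedge\sigma})+Z_n+c\ge0$ for all $n$.

On $\{\sigma>n\}$ we have

$$v(X_n)-(r-g\tau)(X_n,a_n)=d(X_n,a_n)+E[v(X_{n+1})\mid X_0,\dots,X_n].$$

On this event both terms on the right have integrable lower bounds. By induction all terms are integrable there, and for $n\ge1$

$$v_i\ge d(i,a_0)+E\sum_{k<n\wedge\sigma}(r-g\tau)(X_k,a_k)+Ev(X_{n\wedge\sigma}).$$

Since $Z_n\to Z$ almost surely and $EZ_n=EZ$, Fatou's lemma gives $\liminf_nEv(X_{n\wedge\sigma})\ge\nu_Pv$. Thus $D_v(P)\ge d(i,a_0)\ge0$.

(b) Either property makes $v$ $g$-excessive. For such $v$, the two halves of the proof of (a) show that $\inf_ad(i,a)$ equals the infimum of $D_v(P)$ over the nontrivial plans from $i$. ∎

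State $i$ *reaches* $j$ if some policy started at $i$ visits $j$, at some epoch $n\ge0$, with positive probability.

**ASSUMPTION 2.** *The states of $K$ reach each other.*

Let $S$ be the set of states reached from $K$. A *cycle at $s$* is a nontrivial plan from $s$ that ends at $s$.

**LEMMA 2.** *Let Assumptions 1–2 hold.*

(a) *For all $i\in I$ and $s\in S$, some nontrivial plan from $i$ ends at $s$.*

(b) *The number $g^*=\sup\{R(P)/T(P):P\text{ is a cycle at }s\}\in(-\infty,\infty]$ is the same for all $s\in S$.*

(c) *Suppose $g^*<\infty$. For $s\in S$ put*

$$V(i,s)=V^{g^*}(i,\{s\}),\qquad \varphi(s)=\sup\{C_{g^*}(P):P\text{ is a cycle at }s\}\le0.$$

*Then $V$ is finite on $S\times S$, and for any $i$ the finiteness of $V(i,s)$ does not depend on $s$. Moreover,*

$$\sup\{C_{g^*}(P)+\nu_PV(\cdot,s):P\text{ nontrivial from }i\}=V(i,s)+\varphi(s)1\{i=s\}. \tag{8}$$

**PROOF.** (a) For each $k\in K$ choose a finite sequence of states and actions that leads from $k$ to $s$ with positive probability. Let $Q_k$ use these actions while the states follow the sequence, and stop at its end. On a deviation to state $j$, it follows $H_j$ instead. By (4), $Q_k$ is a plan. It ends in $K\cup\{s\}$, and ends at $s$ with probability at least some $\theta>0$ independent of $k$.

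Take a nontrivial plan from $i$ to $K$, and then apply the $Q_k$ repeatedly until one ends at $s$. This adds at most $\theta^{-1}\max_k\|Q_k\|$ to the norm.

(b) Go from $t\in S$ to $s$, repeat a cycle $P$ at $s$ $n$ times, and return to $t$. The ratio of this cycle at $t$ tends to $R(P)/T(P)$.

(c) Cycles have $C_{g^*}\le0$, so $V(s,s)=0$. For $s,t\in S$, concatenation gives $V(i,s)\ge V(i,t)+V(t,s)$, and no term is $-\infty$ by (a). Taking $i=s$ proves finiteness on $S\times S$, and general $i$ then gives the second claim. Both sides of (8) equal the supremum of $C_{g^*}$ over the nontrivial plans from $i$ that end at $s$. ∎

By the strong law of large numbers, $g^*$ is the supremum of the long-run reward rates obtained by repeating a cycle. When $g^*<\infty$, call $s\in S$ *critical* if $\varphi(s)=0$. This does not require an optimal cycle to exist.

An *excursion from* a finite set $L$ is a plan that starts in $L$ and has $\sigma=N(L)$.

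**ASSUMPTION 3.** *There are a finite nonempty set $L\subseteq S$ and a real $g_0<g^*$ such that $C_{g_0}$ is bounded above on the excursions from $L$.*

The bound can be checked by a drift inequality. Suppose that a real vector $W\ge0$ and a constant $c$ satisfy

$$r(i,a)-g_0\tau(i,a)+\sum_jp_{ij}(a)W_j\le W_i+c\,1\{i\in L\},\qquad i\in I,\ a\in A(i). \tag{9}$$

Iterate (9) along an excursion $P$ from $i$ up to epoch $n\wedge N(L)$, discard the terminal value of $W$, and let $n\to\infty$. This gives $C_{g_0}(P)\le W_i+c$.

## 3. Solutions of the average return optimality equation

A *ray from $i$* is a sequence of plans $P_n=(i,\pi,\sigma_n)$ with a common policy and $0=\sigma_0<\sigma_1<\cdots$. If $v$ is $g$-excessive, splitting shows that $D_v(P_n)$ is nondecreasing in $n$.

A *mixture* $Q$ is a lottery over finitely many plans, possibly from different states. Its value $C_g(Q)$, initial law $\mu_Q$ and terminal law $\nu_Q$ are obtained by averaging. Given a ray $(P_n^s)$ from each $s\in K$, let $\bar P_n$ be the uniform mixture of the plans $P_n^s$, and let $\nu_n$ be its terminal law.

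**THEOREM 1.** *Let Assumption 1 hold and let $g$ be real. The following are equivalent.*

(a) *Equation (1) has a regular solution with constant $g$.*

(b) *There are rays from the states of $K$ and a real vector $\alpha$ such that*

$$C_g(Q)\le C_g(\bar P_n)+\mu_Q\alpha \tag{10}$$

*for every $n$ and every mixture $Q$ with $\nu_Q=\nu_n$.*

(c) *There are a $g$-excessive vector and, from each state of $K$, a ray along which its deficits are bounded.*

*If also Assumption 2 holds and $S=I$, then for any fixed state $s$ these are equivalent to:*

(d) *There are a ray $(P_n)$ from $s$ and a constant $c$ such that $C_g(Q)\le C_g(P_n)+c$ for every $n$ and every mixture $Q$ of plans from $s$ with $\nu_Q=\nu_{P_n}$.*

**PROOF.** (a)⇒(b). Let $(g,v)$ be a regular solution. By (7), for each $j$ and $n\ge1$ there is a nontrivial plan $Q_{n,j}$ from $j$ with deficit at most $2^{-n}$. Start with the trivial plan $P_0^s$, and let $P_n^s$ be $P_{n-1}^s$ followed by the $Q_{n,j}$. These plans form rays with deficits at most 1. If $\nu_Q=\nu_n$, then

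$$C_g(Q)\le\mu_Qv-\nu_nv\le\mu_Qv+C_g(\bar P_n)+1-\nu_0v.$$

So (10) holds with $\alpha_i=v_i+1-\nu_0v$.

(b)⇒(c). Fix $n$ and let $F$ be the support of $\nu_n$. For a probability vector $\nu$ on $F$ put

$$\Psi(\nu)=\sup\{C_g(Q)-\mu_Q\alpha:\nu_Q=\nu\}.$$

Trivial plans give $\Psi(\nu)\ge-\nu\alpha$, and mixing shows that $\Psi$ is concave. By (10), $\Psi(\nu_n)\le C_g(\bar P_n)$. Since $\nu_n$ lies in the relative interior of the simplex, $\Psi$ is finite on the whole simplex and has a supporting hyperplane at $\nu_n$. Thus there is $u\in\mathbb R^F$ with $\Psi(\nu)\le-\nu u$ for all $\nu$, with equality at $\nu_n$. Define

$$v_i^n=\sup\{C_g(P)+\nu_Pu:P\text{ is a plan from }i\text{ ending in }F\},$$

where $\sup\emptyset=-\infty$. Each such plan satisfies $C_g(P)-\alpha_i\le\Psi(\nu_P)\le-\nu_Pu$. Hence $v^n\le\alpha$.

For $m\le n$, splitting the plans $P_n^s$ at their $m$th stopping times gives

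$$C_g(\bar P_m)+\nu_mv^n\ge C_g(\bar P_n)+\nu_nu=C_g(\bar P_n)-\Psi(\nu_n)\ge0. \tag{11}$$

The case $m=0$ says that $\sum_{s\in K}v_s^n\ge0$. Together with $v^n\le\alpha$, this gives $v^n\ge-c$ on $K$, where $c=\sum_{s\in K}|\alpha_s|$.

By concatenation, $v_i^n\ge C_g(P)+\nu_Pv^n$ for every plan $P$ from $i$. Taking $P=H_i$ yields

$$C_g(H_i)-c\le v_i^n\le\alpha_i,\qquad i\in I.$$

So $v^n$ is real and $g$-excessive, with bounds independent of $n$. Let $v$ be the pointwise limit of a subsequence. Every deficit involves only finitely many coordinates, and so does the left side of (11). Therefore $v$ is $g$-excessive, and $C_g(\bar P_m)+\nu_mv\ge0$ for all $m$. The last inequality reads

$$|K|^{-1}\sum_{s\in K}D_v(P_m^s)\le\nu_0v.$$

Since the deficits are nonnegative, (c) follows.

(c)⇒(a). Let $v$ be the given vector, and let $J_i\ge0$ be the infimum of $\lim_nD_v(P_n)$ over all rays from $i$. We claim that

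$$J_i=\inf\{D_v(P)+\nu_PJ:P\text{ nontrivial from }i\}. \tag{12}$$

A nontrivial plan followed by rays from its finitely many terminal states is a ray. This proves "$\le$". Conversely, after each history up to $\sigma_1$ of positive probability, the rest of a ray is a ray. Monotone convergence gives $\lim_nD_v(P_n)\ge D_v(P_1)+\nu_{P_1}J$, which proves "$\ge$".

By (c), $J$ is finite on $K$. By (12) and Assumption 1 it is finite everywhere. Now (12) says that $v-J$ satisfies (7), and Lemma 1(b) gives (a).

Finally, let Assumption 2 hold and $S=I$. By Lemma 2(a) we may take $K=\{s\}$, and then (b) implies (d). Conversely, assume (d) and choose a plan $G_i$ from $s$ to each state $i$. In any mixture, put $G_i$ in front of each plan from $i$. This preserves the terminal law, so (10) holds with $\alpha_i=c-C_g(G_i)$. ∎

Under Assumption 3 the solution can be written down.

**THEOREM 2 (MAIN THEOREM).** *Let Assumptions 1–3 hold, and suppose that $g^*<\infty$. The latter is automatic if $\inf_a\tau(i,a)>0$ for each $i\in L$.*

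(a) *The set $L$ contains a critical state $s$.*

(b) *If $V(i,s)<\infty$ for all $i\notin S$, and in particular if $S=I$, then $(g^*,V(\cdot,s))$ is a regular solution of (1). Otherwise (1) has no regular solution with constant $g^*$.*

(c) *No regular solution has a constant smaller than $g^*$.*

**PROOF.** We first show that $g^*\le g$ whenever a real $g$ and a vector $u\in\mathbb R^L$ satisfy

$$C_g(P)+\nu_Pu-u_i\le0\quad\text{for every }i\in L\text{ and every excursion }P\text{ starting at }i. \tag{13}$$

Take a cycle at $t\in L$ with stopping time $\sigma$. Let $0=N_0<N_1<\cdots$ be its visits to $L$, one of which is $\sigma$. Given the history up to $N_m<\sigma$, the part between $N_m$ and $N_{m+1}$ is an excursion. By induction,

$$E\Big[\sum_{k<N_m\wedge\sigma}(r-g\tau)(X_k,a_k)+u(X_{N_m\wedge\sigma})\Big]\le u_t .$$

Dominated convergence shows that the cycle has $C_g\le0$. Hence $g^*\le g$.

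If $\tau(i,a)\ge\epsilon>0$ for $i\in L$, then every excursion has $C_g\le C_{g_0}-(g-g_0)\epsilon$ for $g>g_0$. So (13) holds with $u=0$ and $g$ large, and $g^*<\infty$.

(a) Suppose that $\varphi(s)<0$ for all $s\in L$. Put

$$u_i=|L|^{-1}\sum_{s\in L}V(i,s)\quad(i\in L),\qquad \eta=|L|^{-1}\min_{s\in L}|\varphi(s)|>0.$$

Let $P$ be an excursion starting at $i\in L$. Averaging (8) over $s\in L$ gives

$$C_{g^*}(P)+\nu_Pu-u_i\le-\eta .$$

By Assumption 3 there is $B>0$, independent of $i$ and $P$, with

$$C_{g_0}(P)+\nu_Pu-u_i\le B .$$

Add these inequalities with weights $1-\theta$ and $\theta$, where $\theta=\eta/(B+\eta)$. We obtain (13) with $g=(1-\theta)g^*+\theta g_0<g^*$, a contradiction.

(b), (c) If $V(\cdot,s)$ is finite outside $S$, it is finite everywhere by Lemma 2(c). Since $\varphi(s)=0$, (8) becomes (7), and Lemma 1(b) applies.

Conversely, a regular solution $(g,v)$ satisfies $C_g(P)\le v_i-v_s$ for every plan from $i$ to $s$. Taking $i=s$ gives $g\ge g^*$. If $g=g^*$, it gives $V(i,s)<\infty$ for all $i$. ∎

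The next result does not need Assumption 1: it allows actions after which every return has infinite expected time or absolute reward. The quantities $w$ and $g^*$ are defined as before, using cycles at a state of $K$.

**COROLLARY 1.** *Let $K$ be a finite nonempty set with the following properties.*

(a) *For all $i\in I$ and $s\in K$, some nontrivial plan from $i$ ends at $s$.*

(b) *For some real $g_0<g^*$ and all $i\in I$, the following supremum over stationary policies is finite:*

$$W_i=\sup_fE_{i,f}\sum_{k<N(K)}(r-g_0\tau)^+(X_k,a_k). \tag{14}$$

(c) *Either $g^*<\infty$, or $\inf_a\tau(i,a)>0$ for each $i\in K$.*

*Then $g^*<\infty$, and (1) has a solution $(g^*,v)$ such that, for some $c,\delta>0$,*

$$-c(1+w_i)\le v_i\le c+2W_i-\delta w_i,\qquad i\in I. \tag{15}$$

**PROOF.** The supremum in (14) is unchanged if all policies are admitted. To see this standard fact, truncate and discount the nonnegative summands. The resulting bounded discounted problem has $\epsilon$-optimal stationary policies, and monotone convergence removes both modifications. Taking the action $a$ first and then acting nearly optimally, we obtain

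$$\sum_{j\notin K}p_{ij}(a)W_j\le W_i,\qquad i\in I,\ a\in A(i). \tag{16}$$

By (a), $w$ is finite and the plans $H_j$ exist. Call $a\in A(i)$ *good* if $\sum_jp_{ij}(a)w_j<\infty$. Equivalently, some plan from $i$ begins with $a$ and ends in $K$. Any action that a plan uses with positive probability is good: split the plan there and append the $H_j$. Hence every state has a good action, and deleting the other actions changes no plan.

The reduced model satisfies Assumptions 1–2. It satisfies Assumption 3 with $L=K$, because excursions from $i$ have $C_{g_0}\le W_i$. By Theorem 2, $g^*<\infty$ and some $s\in K$ is critical. Put $v=V(\cdot,s)$. The lower bound in (15) follows from $v_i\ge V^{g^*}(i,K)+\min_Kv$.

For the upper bound, write $x=r-g_0\tau$ and $\delta=\min\{1,(g^*-g_0)/(1+|g_0|)\}$. Then

$$r-g^*\tau=2x^+-|x|-(g^*-g_0)\tau\le2x^+-\delta(\tau+|r|).$$

Split a plan from $i\notin K$ to $s$ at $N(K)$. Its first part has norm at least $w_i$, so $v_i\le2W_i-\delta w_i+\max_Kv$. This also holds on $K$, where $w=0$.

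Thus $v$ is finite, and it solves the reduced equation by Theorem 2(b). For a deleted action, (15) and (16) give $\sum_jp_{ij}(a)v_j^+<\infty$ and $\sum_jp_{ij}(a)v_j=-\infty$. Restoring these actions does not change the suprema in (1). ∎

In [4], $\tau=1$, the costs are bounded below and tend to infinity with the state, and one stationary policy is irreducible and positive recurrent with finite average cost. That policy gives (a) for every finite $K$. For any $g_0<g^*$ we have $r\le g_0$ outside a finite set, which gives (b). The case of uniform recurrence is next.

**COROLLARY 2.** *Let $\tau\ge\epsilon>0$, and let $K$ be a finite set for which the quantities (2) are finite. Suppose that either*

(a) *the states of $K$ reach each other, or*

(b) *the states of $K^*$ reach each other, the sets $A(i)$ are compact metric, and the $p_{ij}$ are continuous in the action.*

*Then (1) has a regular solution $(g^*,v)$ with $|v_i|\le c(1+u_i^*+y_i^*)$ for some constant $c$.*

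**PROOF.** (a) Since $\tau\ge\epsilon$, every stationary policy stopped at $N(K)$ is a plan. Its first action is arbitrary, so Assumption 1 holds. Lemma 2(a) gives condition (a) of Corollary 1. Also $w\le u^*+y^*$, and $W\le y^*+|g_0|u^*$ for every $g_0$. Apply Corollary 1. No action is deleted in its proof, so the solution is regular.

(b) We show that $K^*$ can replace $K$, a reduction due to [11]. For stationary $f$ and $i,j\in K$, let $q_{ij}(f)$ be the probability that $X_{N(K)}=j$ when $X_0=i$. As a sum over finite paths, it is lower semicontinuous on the compact space $\prod_iA(i)$. The finite row sums equal 1, so it is continuous.

The mean number of steps between visits to $K$ is at most $\epsilon^{-1}\max_Ku^*$. Hence every recurrent state of the matrix $q(f)$ belongs to $K^*$. From any state, the chain $q(f)$ therefore visits $K^*$ at one of the steps $1,\dots,|K|$ with positive probability. By compactness, this probability is at least some $\theta>0$ for all $f$.

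Replacing $K$ by $K^*$ thus increases $u^*$ by at most $|K|\theta^{-1}\max_Ku^*$, and similarly for $y^*$. Now apply (a). ∎

Case (b) follows from (F1)–(F2), and the growth bound is the one given by Theorem 2 and estimate (19) of [11]. That theorem is stated for a transformed equation, which after rescaling $v$ reads $\inf_ad(i,a)/\tau(i,a)=0$. This follows from (1) when $\tau\ge\epsilon$.

Compactness cannot simply be omitted in (b). Let $\tau=1$ and $K=I=\{0,1\}$, with state 0 absorbing and of reward 0. At state 1, let action $n\ge1$ earn 1 and move to 0 with probability $1/n$. Then (F2) holds, but (1) forces $g=0$ and $v_1-v_0\ge n$ for every $n$.

We finally ask how restrictive Assumption 3 is. Let $\mathcal B$ be the space of bounded functions $b(i,a)$ with the supremum norm. *Model $b$* has rewards $r+b\tau$, and we denote its quantities by $C_g^b$ and $g^*(b)$. All these models have the same plans. Let $\mathcal G$ be the set of $b$ for which model $b$ satisfies Assumption 3.

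**THEOREM 3.** *Let Assumptions 1–2 hold, with $S=I$ and $g^*<\infty$.*

(a) *The set $\mathcal G$ is open and dense in $\mathcal B$. For each $b\in\mathcal G$, the optimality equation of model $b$ has a regular solution with constant $g^*(b)$.*

(b) *If $\inf_a\tau(i,a)>0$ for every $i$, then $\mathcal G$ is exactly the interior of the set of $b$ for which model $b$ has a critical state.*

**PROOF.** Every $g^*(b)$ is finite, and $|g^*(b)-g^*(b')|\le\|b-b'\|$. Each model therefore satisfies the hypotheses, and it suffices to argue near $b=0$. We shall use the following consequence of (8): for any finite $L$, the value $C^b_{g^*(b)}$ is bounded above on the excursions from $L$.

(a) Solvability follows from Theorem 2. Suppose that $0\in\mathcal G$ and $\|b\|\le\epsilon<(g^*-g_0)/2$. Then $C^b_{g_0+\epsilon}\le C_{g_0}$ and $g_0+\epsilon<g^*(b)$. So $\mathcal G$ is open.

For density, let $\epsilon>0$ and choose a cycle $P$ with $R(P)/T(P)>g^*-\epsilon/2$. It uses countably many state-action pairs, so a finite set $\Gamma$ of them accounts for at least half of $T(P)$. For $b=\epsilon1_\Gamma$ we get $g^*(b)>g^*$.

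Let $L$ be the set of states occurring in $\Gamma$. Only the first step of an excursion from $L$ can belong to $\Gamma$. On these excursions, therefore,

$$C^b_{g^*}\le C_{g^*}+\epsilon\max_\Gamma\tau ,$$

and the right side is bounded above. Hence $b\in\mathcal G$, with $g_0=g^*$.

(b) One inclusion follows from (a) and Theorem 2(a). For the other, suppose that every model near 0 has a critical state. Choose numbers $\delta_i>0$ such that $\{i:\delta_i>\eta\}$ is finite for each $\eta>0$. Take them so small that the model

$$b(i,a)=-\frac{\delta_i}{1+\tau(i,a)}$$

has a critical state $s$. Every cycle $P$ at $s$ satisfies

$$C^b_{g^*}(P)\le-\delta_s\inf_a\frac{\tau(s,a)}{1+\tau(s,a)}<0 .$$

Criticality thus excludes $g^*(b)=g^*$. Since $b\le0$, the number $\eta=(g^*-g^*(b))/2$ is positive. Put $g_0=g^*(b)+\eta<g^*$ and $L=\{s\}\cup\{i:\delta_i>\eta\}$. At every pair $(i,a)$,

$$r-g_0\tau\le r+b\tau-g^*(b)\tau+\delta_i1\{i\in L\}.$$

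On excursions from $L$ this gives $C_{g_0}\le C^b_{g^*(b)}+\max_L\delta$, which is bounded above. So $0\in\mathcal G$. ∎

By (8), $V(\cdot,s)$ solves (1) with constant $g^*$ exactly when $s$ is critical. Under the hypotheses of part (b), Assumption 3 is therefore necessary and sufficient for a solution of this form to exist under all small perturbations.

Assumption 3 cannot be dropped from Theorem 2, even with bounded rewards and at most two actions per state.

**EXAMPLE 3.** Let $I=\{0\}\cup\{(n,k):n\ge1,\ 1\le k\le4^n\}$ and $\tau=1$. State 0 earns $-1$ and leads to $(n,1)$ with probability $2^{-n}$. At $(n,k)$ the reward is 0, and one may go to 0 or, if $k<4^n$, to $(n,k+1)$. Assumptions 1–2 hold with $K=\{0\}$, and we have $S=I$ and $g^*=0$.

If $g\ge0$, then (1) gives $v_{(n,k)}=v_0-g$, and the equation at 0 becomes $0=-1-2g$. If $g<0$, it gives $v_{(n,1)}=v_0+4^n|g|$, and the sum at state 0 diverges. So (1) has no solution.

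## Appendix 1

In Example 1 we have $A(i)=\{0,\dots,i\}$ and

$$\tau(i,l)=\tau_l=\frac1{\gamma+(\lambda+\beta)l},\qquad r(i,l)=i-l-\kappa1\{l<i\}-h(l)\tau_l .$$

The action $l=0$ leads to state 1. Any action followed by this one is a plan, because $m<\infty$. So Assumptions 1–2 hold with $K=\{1\}$. Deaths and immigration show that $S=I$.

Fix any real $g_0<g^*$ and put $\psi(l)=\gamma+(\lambda m-\beta)l-h(l)-g_0$. Then

$$r(i,l)-g_0\tau_l+\sum_jp_{ij}(l)\,j-i\le\tau_l\psi(l).$$

Choose $l_0\ge0$ with $\psi(l)\le0$ for $l>l_0$, and put

$$L=\{0,\dots,l_0+1\},\qquad B=\max_{l\le l_0}\tau_l\psi(l)^+,\qquad\theta=\gamma\tau_{l_0}.$$

An action $l\le l_0$ leads into $L$ with probability at least $\theta$. Considering $l\le l_0$ and $l>l_0$ separately shows that (9) holds with $W_i=i+(B/\theta)1\{i\notin L\}$ and $c=B+B/\theta$. This verifies Assumption 3. The action sets are finite, so Theorem 2 gives $g^*<\infty$ and a regular solution.

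## Appendix 2

In Example 2, with root $o$, equation (1) reads

$$v_i=-g+\max\Big\{v_o-1,\ \sup_{j\text{ child of }i}v_j\Big\}.$$

A path of length $n$ from the root gives $v_o\ge v_o-1-(n+1)g$. The height is unbounded, so $g\ge0$. It follows that every node with $v_i>v_o-1$ has a child with the same property. Starting at $o$, we obtain an infinite branch.

Conversely, suppose that an infinite branch exists. Put $v_i=0$ if $i$ lies on an infinite branch, and $v_i=-1$ otherwise. Then $(0,v)$ is a bounded solution.

Here $g^*=0$ and every cycle has reward at most $-1$, so no state is critical. Theorem 1 thus covers solvable models that lie outside Theorem 2.
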